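# The contraction-proximal point algorithm in Banach spaces with relative errors in a Lorentz class

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the contraction-proximal point algorithm for an m-accretive operator with a zero, when the $n$th error is at most $\eta_n$ times the length of the step. In Hilbert space, square-summable tolerances $\eta_n$ are known to suffice. Let the resolvent parameters be bounded above and away from zero. We prove that in every Banach space the inexact iterates are asymptotic to the exact ones if $(\eta_n)$ lies in the Lorentz space $\ell^{2,1}$, which contains every $\ell^s$ with $s<2$. In uniformly smooth spaces they converge strongly. In $L^p$, $1<p<\infty$, the class can be enlarged to $\ell^{2,r}$ with $r=\min\{2,p/(p-1)\}$. For nonincreasing tolerances these conditions are also necessary, in $L^1[0,1]$ and $L^p[0,1]$ respectively, if all operators and all the usual anchoring sequences are allowed. In particular, the square-summable criterion fails in $L^p$ for $p>2$. It nevertheless holds in every uniformly smooth space when the anchoring coefficients are of order $n^{-\alpha}$, $0<\alpha\le1$.

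**MSC:** 47H06; 47J25; 46B20; 65J15

**Keywords:** accretive operator; proximal point algorithm; relative error; Lorentz space

## 1 Introduction

Let $X$ be a real Banach space and let $A:X\rightrightarrows X$ be an m-accretive operator. We are concerned with the inclusion

$$0\in Ax,$$

whose solution set $S$ is assumed to be nonempty. In Hilbert space this covers convex minimization and monotone variational inequalities. In $L^p$, and especially in $L^1$, it describes the equilibria of nonlinear diffusion equations and conservation laws. With $J_c=(I+cA)^{-1}$ and parameters $c_n>0$, the proximal point algorithm (PPA) reads

$$x_{n+1}=\tilde x_n=J_{c_n}(x_n+e_n), \tag{1}$$

where $e_n$ is the error made at step $n$. The PPA may fail to converge in norm [1]. Kamimura and Takahashi [2] and Xu [3] therefore added an anchor $u\in X$ and coefficients $\lambda_n\in(0,1)$, which gives the contraction-proximal point algorithm (CPPA)

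$$\tilde x_n=J_{c_n}(x_n+e_n),\qquad x_{n+1}=\lambda_nu+(1-\lambda_n)\tilde x_n. \tag{2}$$

For both algorithms it is natural to measure the error against the step:

$$\|e_n\|\le\eta_n\|\tilde x_n-x_n\|. \tag{3}$$

In the Hilbert setting, Rockafellar [4] treated the PPA under

$$\sum_n\eta_n<\infty, \tag{I}$$

and Han and He [5] weakened this to

$$\sum_n\eta_n^2<\infty. \tag{II}$$

Ceng, Wu and Yao [6] proved strong convergence of the CPPA under (II) when $c_n\to\infty$. Tian and Wang [7] admitted bounded parameters. They obtained strong convergence in Hilbert space provided that

- (i) $c_n\ge c>0$;
- (ii) $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$;
- (iii) (3) holds with either $\sum_n\eta_n^2<\infty$ or $\eta_n^2/\lambda_n\to0$.

Related Hilbert space results appear in [8]. A fixed tolerance is possible if one changes the algorithm by adding a projection step [9]. In Banach spaces, Aoyama and Toyoda [10] proved convergence of the exact CPPA under (i) and (ii) when the norm is uniformly convex and uniformly Gâteaux differentiable.

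Criterion (II) rests on the fact that the steps of the exact PPA in Hilbert space are square-summable [11]. In $L^p$ with $p>2$, the same argument controls only their $p$th powers. It leads to the condition $\sum\eta_n^{p'}<\infty$, where a prime denotes the conjugate exponent. Without uniform convexity it gives nothing beyond (I). One might therefore expect the admissible exponent to fall from $2$ to $1$ as the norm loses convexity.

We show that for bounded parameters this does not happen. The geometry of the space affects only the second index of a Lorentz class. For $2\le q\le\infty$ consider the criterion

$$\int_0^\infty\Big(\tau^2\sum_{n:\ \eta_n>\tau c_n}c_n^2\Big)^{q'/2}\,\frac{d\tau}{\tau}<\infty. \tag{III}$$

For $q=2$ this is exactly (II). If $0<c\le c_n\le c'$, it says that $(\eta_n)\in\ell^{2,q'}$, and it holds whenever $\sum\eta_n^s<\infty$ for some $s<2$. If in addition $(\eta_n)$ is nonincreasing, the comparison is as follows.

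| Space | $q$ | The Hilbert space argument needs | Criterion (III) |
|---|---|---|---|
| $L^p$, $1<p\le2$ | $2$ | $\sum\eta_n^2<\infty$ | $\sum\eta_n^2<\infty$ |
| $L^p$, $2<p<\infty$ | $p$ | $\sum\eta_n^{p'}<\infty$ | $\sum(\sqrt n\,\eta_n)^{p'}/n<\infty$ |
| $L^1$, or any Banach space | $\infty$ | $\sum\eta_n<\infty$ | $\sum\eta_n/\sqrt n<\infty$ |

Call $(c_n)$ *almost increasing* if there is $L\ge1$ with $c_m\le Lc_n$ for all $m\le n$. This includes all nondecreasing sequences and all sequences bounded above and away from zero. Our results are the following.

- Under (III), the errors of the PPA are summable. Under (III) and (ii), the CPPA is asymptotic to its exact version. For $q=\infty$ this holds in every Banach space and for all parameters. For the other rows of the table it holds for almost increasing parameters. Under (i), strong convergence follows in uniformly smooth spaces (Theorem 2).
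- For bounded parameters and $\lambda_n$ of order $n^{-\alpha}$, $0<\alpha\le1$, both theorems of [7] hold in every uniformly smooth space (Theorem 3).
- For almost increasing parameters and nonincreasing tolerances, (III) is necessary and sufficient in $L^p[0,1]$, $1\le p<\infty$, for the iterates to be bounded for every operator (Theorem 4). Consequently, without a restriction on $(\lambda_n)$ beyond (ii), both theorems of [7] fail in $L^p[0,1]$ for $p>2$.

The main tool is Theorem 1, which bounds a Lorentz norm of the residuals of a perturbed proximal sequence by the sum of the perturbations. Its simplest case concerns the exact PPA with constant parameter in $L^p$, $2\le p<\infty$:

$$\sum_{n\ge1}n^{p/2-1}\|x_n-x_{n-1}\|^p\le C_p\operatorname{dist}(x_0,S)^p .$$

The closest earlier estimates concern the Krasnosel'skii-Mann iteration. Its residuals are $O(n^{-1/2})$ in every normed space, by Baillon and Bruck [12] and Cominetti, Soto and Vaisman [13]. Bravo, Cominetti and Pavez-Signé [14] extended that bound to absolute errors. Lemma 8 below is a resolvent counterpart of their inequality, which we derive from Kobayashi's recursion [15] by an explicit barrier. Such pointwise bounds yield the case $q=\infty$. For finite $q$ we combine them with an energy estimate for the Mazur map and with an induction on the mass of the perturbations, in the spirit of Christ and Kiselev [16].

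Section 2 collects the auxiliary lemmas. Section 3 proves the main estimate and the convergence theorems, and Section 4 proves necessity.

## 2 Some lemmas

An operator $A$ is *accretive* if

$$\|x-y\|\le\|x-y+t(a-b)\|\qquad(a\in Ax,\ b\in Ay,\ t>0),$$

and *m-accretive* if moreover $I+cA$ is onto for all $c>0$. Then $J_c:X\to X$ is nonexpansive, its fixed point set is $S$, and

$$\|x-J_cx\|\le c\|a\|\qquad(a\in Ax). \tag{4}$$

Intervals of indices are always intervals of integers. For a nonnegative sequence $(\epsilon_n)$ we write $\epsilon(I)=\sum_{n\in I}\epsilon_n$, and we abbreviate $\epsilon((k,n])$ to $\epsilon(k,n]$. The parameters define a measure on the indices,

$$\mu(I)=\sum_{n\in I}c_n^2 .$$

For a real sequence $h$ and $1\le r<\infty$ put

$$\|h\|_{2,r}=\Big(\int_0^\infty\big(\tau\,\mu\{|h|>\tau\}^{1/2}\big)^r\frac{d\tau}\tau\Big)^{1/r},\qquad \|h\|_{2,\infty}=\sup_{\tau>0}\tau\,\mu\{|h|>\tau\}^{1/2}.$$

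Thus (III) means that $\|(\eta_n/c_n)\|_{2,q'}<\infty$.

**Lemma 1** *Let $2\le q\le\infty$. Then*

- (i) $\|g+h\|_{2,q}\le2\|g\|_{2,q}+2\|h\|_{2,q}$;
- (ii) $\|\sum_jh^{(j)}\|_{2,q}^2\le\sum_j\|h^{(j)}\|_{2,q}^2$ *if the $h^{(j)}$ have disjoint supports;*
- (iii) $\sum_n|g_nh_n|c_n^2\le2\|g\|_{2,q}\|h\|_{2,q'}$;
- (iv) $\sum_{n\in F,\,n\ge i}c_n^2/\sqrt{\mu[i,n]}\le2\sqrt{\mu(F)}$ *for every finite set $F$ and every index $i$.*

*Proof* For (i), use $\{|g+h|>\tau\}\subset\{|g|>\tau/2\}\cup\{|h|>\tau/2\}$. In (ii) the distribution functions add, and Minkowski's inequality in $L^{q/2}(d\tau/\tau)$ applies. Part (iii) is Hölder's inequality for Lorentz spaces [17] in our normalization. For (iv), decrease the denominator to $\sqrt{\mu(F\cap[i,n])}$ and compare the sum with $\int_0^{\mu(F)}t^{-1/2}dt$. □

Let $I$ be an interval with least element $n_1$. Given $n_j$, put $T_j=\mu[n_1,n_j]$, and let $n_{j+1}$ be the least $n\in I$ with $\mu[n_1,n]\ge2T_j$. Stop if there is no such $n$. We call

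$$B_1=\{n_1\},\qquad B_j=(n_{j-1},n_j]\quad(j\ge2)$$

the *doubling blocks* of $I$. They are disjoint and satisfy $\mu(B_j)\ge T_j/2$. Any choice of points $k_j\in B_j$ divides $I$ into the *pieces* $P_j=[k_j,k_{j+1})$, where the last piece, if there is one, extends to the end of $I$.

**Lemma 2** *If $0\le h\le\beta_j/\sqrt{\mu(B_j)}$ on $P_j$ for every $j$, then $\|h1_I\|_{2,r}\le2\|\beta\|_{\ell^r}$ for $1\le r<\infty$.*

*Proof* Every $n\in P_1\cup\dots\cup P_j$ satisfies $\mu[n_1,n]<2T_j$, so this union has measure at most $4\mu(B_j)$. Hence

$$\mu\{h1_I>\tau\}^{r/2}\le\sum_{j:\ \tau<\beta_j/\sqrt{\mu(B_j)}}\big(4\mu(B_j)\big)^{r/2}.$$

Multiply by $\tau^{r-1}$ and integrate. □

Next we introduce the barrier. For $h\ge0$ define

$$U(h,\sigma)=1-(1-h/\sigma)_+^2\quad(\sigma>0),\qquad U(h,0)=1 .$$

**Lemma 3** *If $0<a\le h$ and $0<b\le\sigma$, then*

$$b\,U(h-a,\sigma)+a\,U\big(h+b,\sqrt{\sigma^2-b^2}\big)\le(a+b)\,U(h,\sigma). \tag{5}$$

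*Moreover, $0\le U(h,\sigma)\le\sqrt5\,h/\sqrt{h^2+\sigma^2}$ for all $h>0$ and $\sigma\ge0$.*

*Proof* For (5) we may assume $\sigma=1$. Let $w=(1-h)_+$, so that $U(h,1)=1-w^2$. By concavity, $U(h-a,1)\le1-w^2-2wa$. It is therefore enough to show that

$$1-U\big(h+b,\sqrt{1-b^2}\big)\ge w^2-2wb .$$

This is clear if $2b\ge w$. Otherwise $b<1/2$, so $(1-b^2)^{-1/2}\le1+b^2$. Put $s=w-b\in(0,1)$. Then $h+b=1-s$, and the left side is at least

$$\big(s-(1-s)b^2\big)_+^2\ge s^2-2s(1-s)b^2\ge s^2-b^2=w^2-2wb .$$

For the last assertion, use $U\le1$ when $\sigma\le2h$ and $U\le2h/\sigma$ when $\sigma>2h$. □

For $2\le q<\infty$ let

$$\Delta_q(x,y)=\|x\|^q+\|y\|^q-2\Big\|\frac{x+y}2\Big\|^q .$$

Recall that $X$ is $q$-uniformly convex if $\|x-y\|^q\le K\Delta_q(x,y)$ for some constant $K$. We say that $X$ has *property* $(M_q)$ if the square of a metric fits between the two sides. That is, there are a metric $\delta$ on $X$ and a constant $K$ such that

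$$\|x-y\|^q\le\delta(x,y)^2\le K\Delta_q(x,y)\qquad(x,y\in X). \tag{6}$$

This property passes to subspaces, and $(M_2)$ is the same as 2-uniform convexity.

**Lemma 4** *For $1<p<\infty$, every $L^p$ space has property $(M_q)$ with $q=\max\{2,p\}$.*

*Proof* For $p\le2$ the space is 2-uniformly convex [18]. Let $p>2$ and $m(a)=|a|^{p/2}\operatorname{sgn}a$. For real $a,b$ and $R=\max\{|a|,|b|\}$ we have

$$2^{2-p}|a-b|^p\le|m(a)-m(b)|^2\le(p/2)^2R^{p-2}|a-b|^2 .$$

With $s=(a+b)/2$ and $t=(a-b)/2$ we also have

$$\frac{|a|^p+|b|^p}2\ge(s^2+t^2)^{p/2}\ge|s|^p+(R^2/2)^{p/2-1}t^2 .$$

Integration gives (6) for $\delta(x,y)=2^{p/2-1}\|m\circ x-m\circ y\|_{L^2}$. □

We also need three known results. They are due to Reich [19], to Xu [3], and to Hardy, Littlewood and Pólya [20], respectively.

**Lemma 5** *Let $X$ be uniformly smooth and let $A$ be m-accretive with $S\ne\emptyset$. For each $u\in X$, the strong limit $Qu=\lim_{t\to\infty}J_tu$ exists and belongs to $S$.*

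In Hilbert space $Q$ is the metric projection onto $S$.

**Lemma 6** *Let $s_n\ge0$ and $s_{n+1}\le(1-\lambda_n)s_n+\lambda_nb_n$, where $\lambda_n\in(0,1)$, $\sum\lambda_n=\infty$ and $\limsup b_n\le0$. Then $s_n\to0$.*

**Lemma 7** *The map $(g_n)\mapsto\big(\sum_{m<n}g_m(n-m)^{-1/2}\big)_n$ is bounded from $\ell^{4/3}$ to $\ell^4$.*

## 3 Convergence analysis

Throughout, $A$ is m-accretive and $S\neq\emptyset$. We say that $(H_q)$ holds in either of the following cases:

- $q=\infty$, with $X$ and the positive parameters $c_n$ arbitrary;
- $2\le q<\infty$, $X$ has property $(M_q)$ with constant $K$, and $(c_n)$ is almost increasing with constant $L$.

We begin with a finite perturbed proximal sequence

$$y_n=J_{c_n}(y_{n-1}+f_n)\quad(1\le n\le N),\qquad a_0\in Ay_0 . \tag{7}$$

Put

$$a_n=\frac{y_{n-1}+f_n-y_n}{c_n}\in Ay_n,\qquad\epsilon_n=\|f_n\|\qquad(n\ge1),$$

and let $v_n=\|a_n\|$ and $t_n=c_1+\dots+c_n$ for $n\ge0$. Let $\bar y_0=y_0$ and $\bar y_n=J_{c_n}\bar y_{n-1}$ be the unperturbed sequence. Nonexpansiveness and (4) give, by induction,

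$$\|y_n-\bar y_n\|\le\epsilon(0,n],\qquad\|\bar y_n-\bar y_{n-1}\|\le c_nv_0 . \tag{8}$$

**Lemma 8** *Let $0\le k<n\le N$ and $\rho,v\ge0$. Suppose that*

$$\|y_m-y_k\|\le\rho+v(t_m-t_k)+\epsilon(k,m]\qquad(k<m\le n).$$

*Then*

$$v_n\le v+\frac{3\rho}{\sqrt{\mu(k,n]}}+5\sum_{i=k+1}^n\frac{\epsilon_i}{\sqrt{\mu[i,n]}}. \tag{9}$$

*Proof* Let $k<l<m\le n$. Apply accretivity to $(y_m,a_m)$ and $(y_l,a_l)$ with $t=c_lc_m/(c_l+c_m)$. This gives

$$(c_l+c_m)\|y_m-y_l\|\le c_l\big(\|y_{m-1}-y_l\|+\epsilon_m\big)+c_m\big(\|y_m-y_{l-1}\|+\epsilon_l\big).$$

For $k\le l\le m\le n$ set $g(m,l)=\|y_m-y_l\|-v(t_m-t_l)-\epsilon(l,m]$. Then $g(l,l)=0$ and $g(m,k)\le\rho$, and the last inequality becomes

$$(c_l+c_m)\,g(m,l)\le c_l\,g(m-1,l)+c_m\big(g(m,l-1)+2\epsilon_l\big). \tag{10}$$

For $k<i\le l+1$ let $U_i(m,l)=U\big(t_m-t_l,\sqrt{\mu[i,l]}\big)$. In particular $U_{l+1}(m,l)=1$. We claim that

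$$g(m,l)\le\rho\,U_{k+1}(m,l)+2\sum_{i=k+1}^l\epsilon_iU_i(m,l). \tag{11}$$

This holds if $l=m$ or $l=k$. For $k<l<m$ we use induction on $m+l$. Since $U_l(m,l-1)=1$, the induction hypothesis yields

$$g(m,l-1)+2\epsilon_l\le\rho\,U_{k+1}(m,l-1)+2\sum_{i=k+1}^l\epsilon_iU_i(m,l-1).$$

Insert this and (11) for $(m-1,l)$ into (10). By (5) with $a=c_m$ and $b=c_l$,

$$c_lU_i(m-1,l)+c_mU_i(m,l-1)\le(c_l+c_m)U_i(m,l)\qquad(k<i\le l),$$

and (11) follows.

Lemma 3 also gives $U_i(n,n-1)\le\sqrt5\,c_n/\sqrt{\mu[i,n]}$. Finally,

$$c_nv_n\le\|y_n-y_{n-1}\|+\epsilon_n=g(n,n-1)+vc_n+2\epsilon_n,$$

so (11) at $(n,n-1)$ implies (9). □

By (8), Lemma 8 applies with $k=0$, $\rho=0$ and $v=v_0$. Thus in every Banach space

$$v_n\le v_0+5\sum_{i=1}^n\frac{\epsilon_i}{\sqrt{\mu[i,n]}}. \tag{12}$$

Property $(M_q)$ improves on this at one point of each interval.

**Lemma 9** *Assume $(H_q)$ with $q<\infty$, and let $\epsilon(0,N]=1$. There are numbers $D_n\ge0$ with $D(0,N]\le4qK$ such that every nonempty interval $B\subset(0,N]$ contains an index $n$ with*

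$$v_n\le v_0+15\,\frac{(2LD(B))^{1/q}+\epsilon(B)}{\sqrt{\mu(B)}}. \tag{13}$$

*Proof* Put $w_n=y_n-\bar y_n$, $w_n'=w_{n-1}+f_n$ and $D_n=\delta(w_n,w_{n-1})^2$. By (8), all $w_n$ and $w_n'$ lie in the unit ball, where $\|\cdot\|^q$ is $q$-Lipschitz. Therefore $\Delta_q(w_n',w_{n-1})\le q\epsilon_n$.

Since $w_n'-w_n\in c_n(Ay_n-A\bar y_n)$, accretivity gives $\|w_n\|\le\|(w_n+w_n')/2\|$. Hence

$$\Delta_q(w_n,w_n')\le\|w_n'\|^q-\|w_n\|^q\le\|w_{n-1}\|^q-\|w_n\|^q+q\epsilon_n .$$

The triangle inequality for $\delta$ and (6) now yield

$$D_n\le2K\big(\|w_{n-1}\|^q-\|w_n\|^q+2q\epsilon_n\big).$$

As $w_0=0$, summation gives $D(0,N]\le4qK$.

Let $B=(l,l']$, $T=\mu(B)$ and $\gamma=2D(B)/T$. Let $k$ be the least point of $[l,l']$ at which $m\mapsto D(l,m]-\gamma\mu(l,m]$ attains its maximum. Then

$$D(k,m]\le\gamma\,\mu(k,m]\qquad(k<m\le l'). \tag{14}$$

If $D(B)=0$, then $k=l$. Otherwise $\gamma\mu(l,k]\le D(B)$, because the maximum is nonnegative. In both cases $\mu(k,l']\ge T/2$.

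Put $\bar c_i=\max_{j\le i}c_j$, so that $c_i\le\bar c_i\le Lc_i$. The weights $1/\bar c_i$ are nonincreasing, so summation by parts in (14) gives

$$\sum_{i=k+1}^m\frac{D_i}{\bar c_i}\le\gamma\sum_{i=k+1}^m\frac{c_i^2}{\bar c_i}\le\gamma(t_m-t_k).$$

By (6), the triangle inequality for $\delta$ and the Cauchy-Schwarz inequality,

$$\|w_m-w_k\|^q\le\Big(\sum_{i=k+1}^m\sqrt{D_i}\Big)^2\le\sum_{i=k+1}^m\bar c_i\ \sum_{i=k+1}^m\frac{D_i}{\bar c_i}\le2LD(B)\,\frac{(t_m-t_k)^2}{T}.$$

Let $\rho=(2LD(B))^{1/q}$. Since $s^{2/q}\le1+s$ for $s\ge0$, we deduce with the help of (8) that

$$\|y_m-y_k\|\le\rho+\Big(v_0+\frac\rho{\sqrt T}\Big)(t_m-t_k)\qquad(k<m\le l').$$

So (9) holds for all $n\in(k,l']$ with $v=v_0+\rho/\sqrt T$. Average it over $(k,l']$ with respect to $\mu$ and use Lemma 1(iv). We obtain

$$\min_{k<n\le l'}v_n\le v_0+\frac\rho{\sqrt T}+\frac{6\rho+10\epsilon(B)}{\sqrt{T/2}},$$

which implies (13). □

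We can now prove the main estimate.

**Theorem 1** *Assume $(H_q)$. Every sequence (7) satisfies*

$$\big\|\big((v_n-v_0)_+\big)_{1\le n\le N}\big\|_{2,q}\le\Gamma\sum_{n=1}^N\|f_n\|, \tag{15}$$

*where $\Gamma=10$ if $q=\infty$, and $\Gamma=500\big(1+(8qKL)^{1/q}\big)$ otherwise.*

*Proof* Let $E=\epsilon(0,N]$. We consider two cases.

Case 1. $q=\infty$. For $F=\{n:v_n-v_0>\tau\}$, inequality (12) and Lemma 1(iv) give

$$\tau\mu(F)\le\sum_{n\in F}c_n^2(v_n-v_0)\le10E\sqrt{\mu(F)},$$

which is (15).

Case 2. $q<\infty$. We use induction on $N$, for all operators and all parameter sequences with constant $L$ at once. There is nothing to prove if $N=0$. If $E=0$, use (12). Otherwise, dividing the graph of $A$ and all vectors by $E$, we may assume $E=1$.

Divide $(0,N]$ into the seventeen intervals

$$I_s=\Big\{n:\frac s{16}\le\epsilon(0,n]<\frac{s+1}{16}\Big\},\qquad0\le s\le16,$$

and discard the empty ones. Then $\epsilon(I_s\setminus\{\min I_s\})<1/16$. In each doubling block of each $I_s$ choose a point satisfying (13). These points divide $(0,N]$ into pieces, as in Section 2. For a piece $P$ let $k(P)=\min P$ be its chosen point, and let $P^\circ=P\setminus\{k(P)\}$. We have

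$$\epsilon(P^\circ)\le\frac1{16},\qquad\sum_P\epsilon(P^\circ)\le1 .$$

For $n\in P$ define

$$g_n=(v_{k(P)}-v_0)_+,\qquad h_n=(v_n-v_{k(P)})_+ ,$$

so that $(v_n-v_0)_+\le g_n+h_n$.

The doubling blocks of $I_s$ are disjoint. Lemmas 2 and 9 therefore give

$$\|g1_{I_s}\|_{2,q}\le30\big((8qKL)^{1/q}+1\big).$$

Since $30\sqrt{17}<125$, Lemma 1(ii) yields $\|g\|_{2,q}\le\Gamma/4$.

On a piece $P$, the sequence restarted at $(y_{k(P)},a_{k(P)})$ has the form (7) with fewer than $N$ steps. By the induction hypothesis, $\|h1_P\|_{2,q}\le\Gamma\epsilon(P^\circ)$. Applying Lemma 1(ii) again, we get

$$\|h\|_{2,q}^2\le\Gamma^2\sum_P\epsilon(P^\circ)^2\le\frac{\Gamma^2}{16}.$$

By Lemma 1(i), the left side of (15) is at most $2(\Gamma/4+\Gamma/4)=\Gamma$. □

We return to the algorithms, regarding (1) as the case $\lambda_n\equiv0$ of (2). Fix $z\in S$ and put

$$\zeta_n=\eta_n\|\tilde x_n-x_n\|,\qquad R_k=\max\{\|x_k-z\|,\|u-z\|\}.$$

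From (3) we have $\|\tilde x_n-J_{c_n}x_n\|\le\zeta_n$. By induction, $\|\tilde x_n-z\|\le R_k+\zeta[k,n]$ for $n\ge k$, and hence

$$\|u-\tilde x_n\|\le2R_k+\zeta[k,n]. \tag{16}$$

Given $k$, set $y_{k-1}=z$, $a_{k-1}=0$ and $y_n=J_{c_n}x_n$ for $n\ge k$. Up to a shift of the index this is a sequence (7), with

$$\epsilon_k\le R_k,\qquad\epsilon_{m+1}\le\zeta_m+\lambda_m\|u-\tilde x_m\|\quad(m\ge k),\qquad c_nv_n=\|x_n-J_{c_n}x_n\|. \tag{17}$$

In particular, (12) reads

$$v_n\le\frac{5R_k}{\sqrt{\mu[k,n]}}+5\sum_{m=k}^{n-1}\frac{\zeta_m+\lambda_m\|u-\tilde x_m\|}{\sqrt{\mu(m,n]}}. \tag{18}$$

Note also that

$$\|\tilde x_n-x_n\|\le2c_nv_n\qquad\text{whenever }\eta_n\le1/2. \tag{19}$$

Let $(\hat x_n)$ be the exact CPPA sequence, given by $\hat x_0=x_0$ and $\hat x_{n+1}=\lambda_nu+(1-\lambda_n)J_{c_n}\hat x_n$. It satisfies $\|\hat x_n-z\|\le R_0$. With (18) available, its convergence follows by the usual argument.

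**Lemma 10** *Let $X$ be uniformly smooth, $c_n\ge c>0$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Then $\hat x_n\to Qu$.*

*Proof* Let $y_n=J_{c_n}\hat x_n$ and $a_n=(\hat x_n-y_n)/c_n\in Ay_n$. Apply (18) to the exact sequence, with $\zeta_m=0$ and $k=n-H$ for a fixed $H\ge1$. This gives $\limsup\|a_n\|\le5R_0/(c\sqrt H)$. Hence $a_n\to0$.

The normalized duality mapping $j$ is single-valued and uniformly continuous on bounded sets. Since $(u-J_tu)/t\in AJ_tu$, accretivity gives

$$\langle u-J_tu,\,j(y_n-J_tu)\rangle\le t\,\langle a_n,\,j(y_n-J_tu)\rangle\to0\qquad(n\to\infty).$$

Let $t\to\infty$, and use Lemma 5 and $\hat x_{n+1}-y_n\to0$. We obtain $\limsup\langle u-Qu,j(\hat x_{n+1}-Qu)\rangle\le0$. Lemma 6 now applies to

$$\|\hat x_{n+1}-Qu\|^2\le(1-\lambda_n)\|\hat x_n-Qu\|^2+2\lambda_n\langle u-Qu,\,j(\hat x_{n+1}-Qu)\rangle .\qquad\square$$

When $\sum\lambda_n=\infty$, we divide the indices into *windows* $W_i=[k_i,k_{i+1})$. Here $k_0=0$, and $k_{i+1}$ is the least index with $\lambda[k_i,k_{i+1})>1$. The distances $d_n=\|x_n-\hat x_n\|$ satisfy $d_{n+1}\le(1-\lambda_n)d_n+\zeta_n$. Therefore

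$$d_{k_{i+1}}\le\tfrac12d_{k_i}+\zeta(W_i),\qquad\max_{n\in W_i}d_n\le d_{k_i}+\zeta(W_i),\qquad R_k\le R_0+d_k. \tag{20}$$

**Theorem 2** *Assume $(H_q)$, and let the errors satisfy (3) with tolerances satisfying (III).*

- (a) *For the PPA (1), $\sum\|e_n\|<\infty$. In particular, $(x_n)$ is bounded.*
- (b) *For the CPPA (2) with $\sum\lambda_n=\infty$, we have $\|x_n-\hat x_n\|\to0$.*
- (c) *If in (b) the space is uniformly smooth, $c_n\ge c>0$ and $\lambda_n\to0$, then $x_n\to Qu$ strongly.*

*Proof* Let $\theta_k=\|(\eta_n/c_n)_{n\ge k}\|_{2,q'}$. By (III), each set $\{n:\eta_n>\tau c_n\}$ with $\tau>0$ has finite measure, and dominated convergence gives $\theta_k\to0$. Considering a single term shows that $\eta_n\le2\theta_k$ for $n\ge k$. Take $k$ so large that $16\Gamma\theta_k\le1$. Then (19) applies for all $n\ge k$.

Let $W=[k,l]$ be an interval with $\lambda[k,l)\le1$. By (16) and (17), $\epsilon(W)\le3R_k+2\zeta(W)$. From (19), Lemma 1(iii) and Theorem 1 we get

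$$\zeta(W)\le2\sum_{n\in W}\frac{\eta_n}{c_n}\,v_n\,c_n^2\le4\Gamma\theta_k\big(3R_k+2\zeta(W)\big).$$

Consequently,

$$\zeta(W)\le24\,\Gamma\theta_kR_k. \tag{21}$$

For the PPA we may let $l\to\infty$, which proves (a).

For the CPPA, (21) applies to $W_i$ for all large $i$. By (20),

$$d_{k_{i+1}}\le\big(\tfrac12+24\Gamma\theta_{k_i}\big)d_{k_i}+24\Gamma\theta_{k_i}R_0 .$$

Hence $d_{k_i}\to0$. Then $\zeta(W_i)\to0$ by (21), and $d_n\to0$ by (20). This proves (b), and (c) follows from Lemma 10. □

For the anchoring coefficients most often used, the Hilbert space conditions of [7] need no change at all.

**Theorem 3** *Let $X$ be any Banach space and let $(x_n)$ be generated by (2). Suppose that*

- (i) $0<c\le c_n\le c'$;
- (ii) *$(n+1)^\alpha\lambda_n$ is bounded above and away from zero for some $\alpha\in(0,1]$;*
- (iii) *(3) holds with either $\sum\eta_n^2<\infty$ or $\eta_n^2/\lambda_n\to0$.*

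*Then $\|x_n-\hat x_n\|\to0$. If $X$ is uniformly smooth, then $x_n\to Qu$ strongly.*

*Proof* Below, $C$ denotes constants independent of $i$ and $n$. Let $N_i$ be the number of elements of $W_i$, and let $V_i=W_{i-1}\cup W_i$. We have $1<\lambda(W_i)\le2$ and $\inf(n+1)\lambda_n>0$, so the ratios $(k_{i+1}+1)/(k_i+1)$ are bounded. By (ii), the numbers $1/N_{i-1}$, $1/N_i$ and $\lambda_n$ for $n\in V_i$ are therefore comparable, uniformly in $i$. By (iii),

$$\theta_i:=\|\eta\|_{\ell^2(V_i)}\to0 .$$

Put $s_n=\|\tilde x_n-x_n\|$ and $Z_i=N_i^{1/4}\|s\|_{\ell^4(W_i)}$. Hölder's inequality gives

$$\zeta(W_i)\le\theta_iZ_i,\qquad\zeta(V_i)+N_i^{1/4}\|\zeta\|_{\ell^{4/3}(V_i)}\le C\theta_i(Z_{i-1}+Z_i). \tag{22}$$

For large $i$ and $n\in W_i$, use (18) with $k=k_{i-1}$, together with (16), (19) and (20). This yields

$$s_n\le C\,\frac{1+d_{k_{i-1}}+\zeta(V_i)}{\sqrt{N_i}}+C\sum_{m=k_{i-1}}^{n-1}\frac{\zeta_m}{\sqrt{n-m}} .$$

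Take the $\ell^4(W_i)$ norm and apply Lemma 7 and (22). We get

$$Z_i\le C(1+d_{k_{i-1}})+C\theta_i(Z_{i-1}+Z_i).$$

Since $\theta_i\to0$, it follows that $Z_i\le C(1+d_{k_{i-1}})+Z_{i-1}/2$ for large $i$.

Let $M_i=\max\{1,d_{k_0},\dots,d_{k_i}\}$. By induction, $Z_i\le CM_i$ for all $i$. Then (20) and (22) give

$$d_{k_{i+1}}\le\big(\tfrac12+C\theta_i\big)M_i\le M_i$$

for large $i$. So $(M_i)$ and $(Z_i)$ are bounded, and $\zeta(W_i)\to0$ by (22). Now (20) gives $d_n\to0$. The last assertion follows from Lemma 10. □

## 4 Necessity of the criterion

**Theorem 4** *Let $X=L^p[0,1]$ with $1\le p<\infty$. Put $q=\infty$ if $p=1$, and $q=\max\{2,p\}$ otherwise. Let $(c_n)$ be almost increasing and let $(\eta_n)$ be nonnegative and nonincreasing. The following are equivalent.*

- (a) *Criterion (III) holds.*
- (b) *For every m-accretive $A$ with a zero, every sequence satisfying (1) and (3) is bounded.*
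- (c) *For every such $A$, every $u$, and all $\lambda_n\in(0,1)$ with $\lambda_n\to0$ and $\sum\lambda_n=\infty$, every sequence satisfying (2) and (3) is bounded.*

*For $p>1$ they are also equivalent to*

- (d) *every sequence in* (c) *converges strongly to $Qu$.*

*If* (a) *fails, there are counterexamples to* (b) *and* (c) *with $A$ linear and $\|x_n\|\to\infty$.*

*Proof* Note that $c_n\ge c_0/L$, and that $L^p$ is uniformly smooth for $p>1$. By Lemma 4 and Theorem 2, (a) implies the other statements. Clearly (d) implies (c). Suppose now that (a) fails. Then $\eta_n>0$ for all $n$.

Step 1. Choice of frequencies. Let $B_j$, $n_j$ and $T_j$ be the doubling blocks of $[0,\infty)$ and their associated numbers. Put $h_n=\eta_n/\max_{m\le n}c_m$. This sequence is nonincreasing, and $h_n\le\eta_n/c_n\le Lh_n$. Define

$$\alpha_j=h_{n_j}\sqrt{\mu(B_j)},\qquad\omega_j=T_j^{-1/2}.$$

Lemma 2 with $k_j=n_j$ gives $\|h\|_{2,q'}\le2\|\alpha\|_{\ell^{q'}}$. Hence $\alpha\notin\ell^{q'}$.

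Step 2. Choice of the operator. We construct a strongly continuous group $(G_t)$ of linear isometries of a space $Y=L^p(\Omega)$, a vector $\xi_0\in Y$, and real-linear maps $\chi_j:Y\to\mathbb C$ such that

$$|\chi_j(x)|\le\|x\|,\qquad\chi_j(G_tx)=\mathrm e^{-\mathrm i\omega_jt}\chi_j(x),\qquad b_j:=|\chi_j(\xi_0)|>0,\qquad\sum_j\alpha_jb_j=\infty. \tag{23}$$

If $p=1$, take $\Omega=\mathbb R$, $G_tx=x(\cdot-t)$, $\xi_0(s)=\mathrm e^{-s}1_{s>0}$ and $\chi_j(x)=\int x(s)\mathrm e^{-\mathrm i\omega_js}ds$. Then $b_j=(1+\omega_j^2)^{-1/2}$ is bounded away from zero, and (23) holds because $\alpha\notin\ell^1$.

If $p>1$, choose a positive sequence $b\in\ell^q$ with $\sum\alpha_jb_j=\infty$. Let $\Omega=[0,1]\times(\mathbb R/2\pi\mathbb Z)^{\mathbb N}$ with the product probability measure, and let $G_tx(s,\vartheta)=x(s,\vartheta-t\omega)$. For $p\le2$ take $\phi_j\equiv1$. For $p>2$ take disjointly supported $\phi_j\ge0$ of norm one in $L^p[0,1]$. Set

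$$\xi_0=2\sum_jb_j\phi_j(s)\cos\vartheta_j,\qquad\chi_j(x)=\int_\Omega x\,\phi_j(s)^{p-1}\mathrm e^{-\mathrm i\vartheta_j}.$$

The series converges in $L^2\subset L^p$ by orthogonality if $p\le2$, and in $L^p$ by disjointness if $p>2$. We have $\chi_j(\xi_0)=b_j$, so (23) holds.

Let $-A_0$ be the generator of $(G_t)$. Then $A_0$ is linear and m-accretive, and $\chi_j(A_0x)=\mathrm i\omega_j\chi_j(x)$ on its domain.

Step 3. The exact orbit. Define $\xi_{n+1}=(I+c_nA_0)^{-1}\xi_n$ and $s_n=\|\xi_{n+1}-\xi_n\|$. For $n\in B_j$ we have $\omega_j^2\mu[0,n]\le1$, and so

$$s_n\ge c_n\omega_j|\chi_j(\xi_{n+1})|=c_n\omega_jb_j\prod_{m\le n}(1+c_m^2\omega_j^2)^{-1/2}\ge\mathrm e^{-1/2}c_n\omega_jb_j>0 .$$

Since $\eta_n\ge h_{n_j}c_n$ on $B_j$ and $\mu(B_j)\ge T_j/2$, it follows that

$$\sum_{n\in B_j}\eta_ns_n\ge(2\mathrm e)^{-1/2}\alpha_jb_j .$$

Thus $\gamma_n:=\sum_{m<n}\eta_ms_m\to\infty$. The increments of $(\gamma_n)$ are positive and at most $2\eta_0\|\xi_0\|$.

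Step 4. The counterexamples. The space $Y\oplus_pL^p[0,1]$ is linearly isometric to $L^p[0,1]$. On it take $A=A_0\oplus0$, and fix a unit vector $w$ of the second summand. Then

$$x_n=(\xi_n,\gamma_nw),\qquad e_n=(0,\eta_ns_nw)$$

satisfy (1) and (3), and $\|x_n\|\ge\gamma_n\to\infty$. So (b) fails.

Next let $\pi_n=(1+\gamma_n)^{-1/2}$ and $\lambda_n=1-\pi_{n+1}/\pi_n$. By Step 3, $\lambda_n\in(0,1)$ and $\lambda_n\to0$. Also $\sum\lambda_n=\infty$, because $\pi_n\to0$. Since $A$ is linear, the points $\pi_nx_n$ and the errors $\pi_ne_n$ satisfy (2) and (3) with $u=0$. But $\|\pi_nx_n\|\ge\gamma_n(1+\gamma_n)^{-1/2}\to\infty$. So (c) fails. □

**Corollary 1** *Let $2<p<\infty$. In $L^p[0,1]$ there is an unbounded sequence satisfying (2) and (3) for a linear m-accretive operator, with*

$$c_n\equiv1,\qquad\lambda_n\to0,\qquad\sum\lambda_n=\infty,\qquad\sum\eta_n^2<\infty,\qquad\eta_n^2/\lambda_n\to0 .$$

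*Proof* The tolerances $\eta_n=(n+3)^{-1/2}(\log(n+3))^{-1/p'}$ are square-summable, since $p'<2$. They violate (III) with $q=p$. Take the example of Step 4, and choose a summable sequence $\lambda_n'\in(0,1)$ with $\eta_n^2/\lambda_n'\to0$. Replace $1-\lambda_n$ by $(1-\lambda_n)(1-\lambda_n')$. The new coefficients tend to zero and dominate both $\lambda_n$ and $\lambda_n'$. The numbers $\pi_n$ are multiplied by factors with a positive limit, so the iterates remain unbounded. □

For $2<q<\infty$, we do not know whether Theorem 1 remains true with $q$-uniform convexity in place of $(M_q)$, or for parameters that are not almost increasing.
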